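# Supervised Matrix Factorization: A Short Proof and a Correction of the Local Landscape Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) fits a low-rank model and a classifier through one non-convex objective in four blocks of parameters. The local landscape theorem of Lee, Lyu and Yao (2024) bounds the diagonal blocks of its Hessian, gives $L_2$-penalties that ensure local strong convexity, and controls the displacement caused by these penalties. We derive all three parts from the chain rule along a line and one elementary inequality. The theorem cannot be proved exactly as printed. Its strong convexity thresholds omit a term when auxiliary covariates are present, and its displacement statement fails unless the preserved factor is held fixed during minimization. We give a counterexample for each point and prove the theorem with these two corrections. The displacement bound keeps its original constants and holds for every global minimizer in the free blocks. In one of its two cases, the smallness hypothesis disappears.

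## 1. Introduction

A low-dimensional representation that reconstructs the data well may still be of little use for predicting labels. *Supervised matrix factorization* (SMF) therefore learns the representation and the classifier together. In the filter-based model SMF-$\mathbf W$, one matrix $W$ serves both as a dictionary for reconstruction and as a filter for classification.

The main structural result on this model is Theorem 4.3 of Lee, Lyu and Yao (2024), which we call the *LLY theorem*. Its proof computes the vectorized Hessian block by block using commutation matrices. It then applies a block diagonal dominance theorem and finishes with a third-order Taylor estimate on a small sphere.

The objective is a convex function of a quadratic map, and this allows a shorter route. Its Hessian form can be read off in one line. Convexity of the outer function then makes the estimates for that form apply to finite displacements as well.

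### 1.1. Contributions

- **A short proof.** One lemma gives both strong convexity and the displacement bound (Theorem 4.3, Appendix A). We use no commutation matrices, block Gershgorin theorem, third derivatives or localization. Multi-class losses and arbitrary compact convex factor constraints are covered.
- **Two necessary corrections.** We identify a missing Hessian term and show that our coefficient for it is optimal (Example 5.1). We also show that the preserved factor must be frozen (Example 5.2).
- **A stronger displacement bound.** The bound holds for every global minimizer in the free blocks. It needs no smallness assumption when $W$ is frozen, and only an explicit one when $H$ is frozen.

### 1.2. Related works

The statement and its thresholds come from Lee et al. (2024). Their argument (Proposition C.1 and Lemmas C.2, C.3 and C.5 there) is the only earlier one known to us. The view of SMF as a convex loss in products of factors underlies Lee et al. (2023).

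Our techniques have standard precedents, although we invoke no result from the following works. Handling the Hessian of a factored objective as a quadratic form is common in low-rank optimization; see Li, Zhu and Tang (2017, eq. (3.14)). Our use of $2xy\le x^2+y^2$ is the elementary counterpart of the block diagonal dominance of Feingold and Varga (1962), on which the original proof relies.

Applying the tangent inequality to the outer function is the usual proof that a convex composite is weakly convex (Drusvyatskiy and Paquette, 2019, Lemma 4.2). We take the tangent at a partially updated parameter, which retains the curvature needed for the LLY constants. Deducing stability from quadratic growth is classical (Bonnans and Shapiro, 2000, Chapter 4). A rescaling argument similar to that of Example 5.2 appears in X. Li et al. (2019, Section 4.1).

## 2. Preliminaries

### 2.1. Notations

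For matrices and tuples of matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The operator norm is $\|\cdot\|_2$, and $\operatorname{vec}$ stacks columns. For symmetric matrices, $Y\asymp\alpha^\pm Y_1+Y_2$ means
$$\alpha^-Y_1+Y_2\preceq Y\preceq\alpha^+Y_1+Y_2.$$

A function $F$ is *$\rho$-strongly convex at $Z$* if $\nabla^2F(Z)\succeq\rho I$. A point $Z_\star$ of a convex set $\Theta$ is *stationary* for $f$ if $\langle\nabla f(Z_\star),Z-Z_\star\rangle\ge0$ for all $Z\in\Theta$.

### 2.2. Model formulation

The data are features $X\in\mathbb R^{p\times n}$, auxiliary covariates $X_{\rm aux}\in\mathbb R^{q\times n}$, and labels $y_1,\dots,y_n\in\{0,\dots,\kappa\}$. The parameter
$$Z=(Z_1,Z_2,Z_3,Z_4)=(W,H,\beta,\Gamma)\in\mathbb R^{p\times r}\times\mathbb R^{r\times n}\times\mathbb R^{r\times\kappa}\times\mathbb R^{q\times\kappa}$$
is constrained to $\Theta=\mathcal C_1\times\mathcal C_2\times\mathcal C_3\times\mathcal C_4$. When $q=0$, the fourth block and all terms involving it are omitted.

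Given a classification loss $\ell$, define the activation matrix and the total classification loss by
$$A(Z)=\beta^TW^TX+\Gamma^TX_{\rm aux},\qquad L(P)=\sum_{s=1}^n\ell(y_s,P[:,s]).$$
For $\xi\ge0$ and $\lambda_1,\dots,\lambda_4\ge0$, the objective and its regularized version are
$$f(Z)=L(A(Z))+\xi\|WH-X\|^2,\qquad F(Z)=f(Z)+\frac12\sum_{i=1}^4\lambda_i\|Z_i\|^2 .$$

## 3. Methods

### 3.1. Sketch of the idea for matrix factorization

Consider first the reconstruction term. With $R=WH-X$,
$$(W+tU)(H+tV)-X=R+t(UH+WV)+t^2UV. \tag{1}$$
The coefficient of $t^2$ in the squared norm is
$$T:=\|UH+WV\|^2+2\langle R,UV\rangle. \tag{2}$$
Thus $2T$ is the Hessian form, and Cauchy–Schwarz bounds it from below. If one factor is frozen, then $UV=0$ and the second-order expansion is exact. The same lower bound then controls displacements of any size.

The classification term is not quadratic, so we move in two steps. We first change $(\beta,\Gamma)$, in which the activation is linear. We then change $W$ and use the tangent inequality for $L$. This reproduces every term of the Hessian form but one, with the derivatives of $L$ taken at intermediate points. Our estimates hold at all such points, so they need to be made only once.

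## 4. Statement of results

### 4.1. Assumptions

**Assumption 4.1** (Constraint sets). Each $\mathcal C_i$ is nonempty, compact and convex.

**Assumption 4.2** (Activation and loss). There is $M>0$ such that every column of $A(Z)$, for $Z\in\Theta$, lies in the ball $\{\|a\|\le M\}$. Each $\ell(y_s,\cdot)$ is $C^2$ near this ball. On the ball, for constants $\gamma_{\max}$ and $0<\alpha^-\le\alpha^+$,
$$\|\nabla_a\ell(y_s,a)\|_\infty\le\gamma_{\max},\qquad \alpha^-I\preceq\nabla_a^2\ell(y_s,a)\preceq\alpha^+I .$$

These are the conditions supplied by Assumptions 4.1, 4.2 and B.1 of Lee et al. (2024). Like their proof, we take $\alpha^\pm$ to be eigenvalue bounds as in B.1. We do not use the closed forms in their equation (9), which give $\alpha^+<\alpha^-$ when $\kappa=1$. For the binary logistic loss, valid choices are
$$\gamma_{\max}=1,\qquad \alpha^-=e^M/(1+e^M)^2,\qquad \alpha^+=1/4. \tag{3}$$

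### 4.2. What is the shape of the local landscape?

At a given $Z$, put
$$\begin{aligned}
\Lambda_1&=\lambda_{\min}(HH^T)-\|W\|_2\|H\|_2-\|WH-X\|_2,\\
\Lambda_2&=\lambda_{\min}(W^TW)-\|W\|_2\|H\|_2-\|WH-X\|_2 .
\end{aligned}$$
Set $g=\gamma_{\max}\sqrt{\kappa n}\,\|X\|_2$ and
$$\begin{aligned}
m_1&=\alpha^-\lambda_{\min}(\beta\beta^T)\lambda_{\min}(XX^T), & c_{13}&=\alpha^+\|\beta\|_2\|W\|_2\|X\|_2^2,\\
m_3&=\alpha^-\lambda_{\min}(W^TXX^TW), & c_{34}&=\alpha^+\|X_{\rm aux}\|_2\|W^TX\|_2,\\
m_4&=\alpha^-\lambda_{\min}(X_{\rm aux}X_{\rm aux}^T), & c_{14}&=\alpha^+\|\beta\|_2\|X\|_2\|X_{\rm aux}\|_2 .
\end{aligned}$$
In this notation, the thresholds printed in the LLY theorem are
$$\begin{aligned}
\lambda_1^*&=g+c_{13}-2\xi\Lambda_1-m_1, & \lambda_2^*&=-2\xi\Lambda_2,\\
\lambda_3^*&=g+c_{13}+c_{34}-m_3, & \lambda_4^*&=c_{34}-m_4 .
\end{aligned} \tag{4}$$
Write $\rho=\min_i(\lambda_i-\lambda_i^*)$ and $\bar\lambda=\max_i\lambda_i$.

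**Theorem 4.3** (Local landscape of SMF-$\mathbf W$). *Let Assumptions 4.1 and 4.2 hold.*

**(i)** *At every $Z\in\Theta$, the diagonal blocks of $\nabla^2f$ in the coordinates $\operatorname{vec}(Z_i)$ satisfy*
$$\begin{aligned}
A_{11}&\asymp\alpha^\pm(\beta\beta^T\otimes XX^T)+2\xi(HH^T\otimes I_p),\\
A_{22}&=2\xi(I_n\otimes W^TW),\\
A_{33}&\asymp\alpha^\pm(I_\kappa\otimes W^TXX^TW),\\
A_{44}&\asymp\alpha^\pm(I_\kappa\otimes X_{\rm aux}X_{\rm aux}^T).
\end{aligned}$$

**(ii)** *For every $Z\in\Theta$ and every direction $\Delta=(\Delta_1,\dots,\Delta_4)$,*
$$\nabla^2F(Z)[\Delta,\Delta]\ge\sum_{i=1}^4(\lambda_i-\lambda_i^*)\|\Delta_i\|^2-2c_{14}\|\Delta_1\|\|\Delta_4\|. \tag{5}$$
*Hence $F$ is $\rho$-strongly convex at $Z$ if $c_{14}=0$, in particular if there are no auxiliary covariates. In general, the same holds after $c_{14}$ is added to $\lambda_1^*$ and $\lambda_4^*$.*

**(iii)** *Let $Z_\star$ be stationary for $f$ over $\Theta$. Evaluate all constants at $Z_\star$, with the unmodified thresholds (4). Fix $j\in\{1,2\}$, let $\theta$ denote the three blocks other than $Z_j$, and set*
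$$\mu=\min_{i\ne j}(\lambda_i-\lambda_i^*),\qquad \eta=\begin{cases}0,&j=1,\\ m_1+c_{14},&j=2.\end{cases}$$
*Then $F$ attains its minimum on $\{Z\in\Theta: Z_j=(Z_\star)_j\}$. If $\eta<\mu$, every minimizer $\theta'$ satisfies*
$$\|\theta'-\theta_\star\|\le\frac{2\bar\lambda}{\mu-\eta}\|\theta_\star\|. \tag{6}$$
*In particular, if $\rho>0$ and $\eta\le\mu/3$, then*
$$\|\theta'-\theta_\star\|\le\frac{3\max_i\lambda_i}{\min_i(\lambda_i-\lambda_i^*)}\|\theta_\star\|. \tag{7}$$

The proof is in Appendix A.

### 4.3. How does this compare with the printed theorem?

Part (i) is unchanged.

The printed part (ii) has no $c_{14}$, because equation (48) of Lee et al. (2024) sets the $(W,\Gamma)$ block of the Hessian to zero. Both variables enter the activation, so this block is generally nonzero. Example 5.1 shows that the printed conclusion is false.

The bound (7) is exactly the printed bound in part (iii), where $\rho>0$ is implicit. The hypotheses and conclusion compare as follows.

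- The original assumes $\Lambda_j>0$ and $\lambda_j=0$, and also $\xi\gg1$ when $j=1$. The conditions on $\Lambda_j$ and $\xi$ make $\lambda_j^*$ negative, so that $\lambda_j=0$ is compatible with $\rho>0$. Our statement includes this situation.
- The original assumes that $\|\theta_\star\|$ is sufficiently small, with a threshold depending on the strong convexity modulus (Lemma C.5 there). We need no such assumption for $j=1$. For $j=2$,
$$\eta\le\alpha^+\|\theta_\star\|\,\|X\|_2\big(\|\theta_\star\|\,\|X\|_2+\|X_{\rm aux}\|_2\big),$$
so $\eta\le\mu/3$ follows from an explicit smallness condition of that kind. Moreover, $\eta=0$ if $q=0$ and either $r>\kappa$ or $p>n$.
- The original concludes that $F$ is locally minimized at $(W_\star,\theta')$, or at $(H_\star,\theta')$. If this means minimization over $\theta$, part (iii) proves it with global minimality. If it means minimization over all four blocks, Example 5.2 shows that the conclusion fails.

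## 5. Counterexamples

Both examples use $p=r=q=\kappa=1$, $n=2$, labels $(0,1)$, and the logistic loss $\ell(y,a)=\log(1+e^a)-ya$ with the constants (3). Let $u=(1,1)/\sqrt2$, $X=u$ and $X_{\rm aux}=Nu$, where $N>0$. The two samples share one activation $a$, and
$$f=2\log\big(2\cosh(a/2)\big)+\xi\|WH-u\|^2,\qquad a=(W\beta+N\Gamma)/\sqrt2 .$$
Each $\mathcal C_i$ is a closed ball centered at zero.

**Example 5.1** (The term $c_{14}$ is needed). Fix $\varepsilon>0$ and take the radii $\varepsilon/N,\ 1,\ 2N,\ \varepsilon/N$. Then $M=3\varepsilon$ is admissible for every $N$. At $Z=(0,0,N,0)$,
$$\lambda_1^*=\sqrt2+2\xi-\alpha^-N^2,\qquad\lambda_4^*=-\alpha^-N^2,\qquad c_{14}=N^2/4 .$$
Choose $\lambda_1=\lambda_4=0$ and $\lambda_2,\lambda_3$ large. Then $\rho=\alpha^-N^2-\sqrt2-2\xi$, which is positive for large $N$. However, $F$ is constant on the line $t\mapsto(t,0,N,-t)$, so its Hessian at $Z$ is not positive definite.

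Furthermore, $\rho/c_{14}\to4\alpha^-$ as $N\to\infty$, and $4\alpha^-\to1$ as $\varepsilon\to0$. Thus $c_{14}$ in part (ii) cannot be replaced by $c\,c_{14}$ for any universal constant $c<1$.

**Example 5.2** (The preserved factor must be frozen). Take $N=1$ and $Z_\star=(w,u/w,0,0)$, where $w>0$ and $w\ne1$. Choose balls with $Z_\star$ in the interior of $\Theta$. This point minimizes $f$ globally, and
$$\Lambda_1=w^{-2}-1,\qquad\Lambda_2=w^2-1 .$$
Let $j=1$ if $w<1$ and $j=2$ if $w>1$, so that $\Lambda_j>0$. Take $\xi$ large, $\lambda_j=0$, and the other $\lambda_i$ positive and large enough that $\rho>0$.

We claim that no local minimizer of $F$ on $\Theta$ has its $j$th block in the interior of $\mathcal C_j$. In particular, none has $Z_j=(Z_\star)_j$.

Suppose that $Z$ is such a minimizer. Shrinking $(\beta,\Gamma)$ does not increase $|a|$, and it strictly lowers the penalty unless $(\beta,\Gamma)=0$. Hence $\beta=\Gamma=0$. With these two blocks equal to zero and $k=3-j$,
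$$F=2\log2+\xi\|WH-u\|^2+\tfrac12\lambda_k\|Z_k\|^2 .$$

- If $Z_k\ne0$, replacing $(Z_j,Z_k)$ by $(Z_j/t,\,tZ_k)$ with $t$ slightly below $1$ is feasible and lowers $F$.
- If $Z_k=0$, then $F$ does not depend on $Z_j$. The gradient in $Z_k$ is $-2\xi Wu$ or $-2\xi uH^T$, and an arbitrarily small change of $Z_j$ makes it nonzero. A small step in $Z_k$ then lowers $F$.

Both cases contradict local minimality, which proves the claim.

Requiring $\theta_\star$ to be small does not help. In any instance of the model, $\Lambda_j>0$ forces
$$\|\theta_\star\|^2>\|W_\star\|_2\|H_\star\|_2+\|W_\star H_\star-X\|_2\ge\|X\|_2 .$$
Here $\|X\|_2=1$, and $\|\theta_\star\|=\max(w,1/w)$ takes every value above $1$. For these data, a smallness threshold therefore either admits a counterexample or excludes every point with $\Lambda_j>0$.

## 6. Conclusion and Limitations

The corrected local landscape theorem for SMF-$\mathbf W$ follows from the chain rule, Cauchy–Schwarz and convexity of the loss. Our statement falls short of the printed one in two places: the term $c_{14}$ in (ii), and minimality with respect to the preserved factor in (iii). The examples show that neither correction can be dropped.

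We do not treat the feature-based model, or the algorithmic and statistical Theorems 4.4 and 4.5 of Lee et al. (2024). The step sizes of their algorithm rest on part (i) and are unaffected by the two corrections. Their Theorem 4.5 is derived from the full landscape theorem and should be re-examined.

---

# Supplementary Material

## A. Local landscape analysis for SMF-W

Fix $Z\in\Theta$ and a direction $\Delta=(U,V,B,G)$, whose blocks have norms $d_1,\dots,d_4$. Write $A=A(Z)$, and let $R$ and $T$ be as in (1) and (2). Put
$$D_1=\beta^TU^TX,\quad D_3=B^TW^TX,\quad D_4=G^TX_{\rm aux},\quad S=D_3+D_4,\quad E=B^TU^TX,$$
so that
$$A(Z+t\Delta)=A+t(D_1+S)+t^2E. \tag{8}$$

Let $\mathcal A$ be the convex set of $\kappa\times n$ matrices whose columns have norm at most $M$. For $P\in\mathcal A$, let $K_P=\nabla L(P)$ and let $Q_P$ be the bilinear form $\nabla^2L(P)$. Since $L$ is a sum over columns, Assumption 4.2 gives
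$$\|K_P\|\le\gamma_{\max}\sqrt{\kappa n},\qquad Q_P(Y,Y)\ge\alpha^-\|Y\|^2,\qquad|Q_P(Y,Y')|\le\alpha^+\|Y\|\|Y'\|. \tag{9}$$
In particular, $L$ is convex on $\mathcal A$.

By (1) and (8), differentiating $f(Z+t\Delta)$ once and twice at $t=0$ yields
$$\langle\nabla f(Z),\Delta\rangle=\langle K_A,D_1+S\rangle+2\xi\langle R,UH+WV\rangle, \tag{10}$$
$$\nabla^2f(Z)[\Delta,\Delta]=Q_A(D_1+S,\,D_1+S)+2\langle K_A,E\rangle+2\xi T. \tag{11}$$

We also use the standard identity
$$\|CYC'\|^2=\operatorname{vec}(Y)^T\big(C'C'^T\otimes C^TC\big)\operatorname{vec}(Y). \tag{12}$$
This quantity lies between $\lambda_{\min}(C'C'^T)\lambda_{\min}(C^TC)\|Y\|^2$ and $\|C'\|_2^2\|C\|_2^2\|Y\|^2$. We apply it to the five products
$$D_1^T=X^TU\beta,\qquad D_3^T=(X^TW)B,\qquad D_4^T=X_{\rm aux}^TG,\qquad UH,\qquad WV. \tag{13}$$
Together with (9) and $\|W^TX\|_2\le\|W\|_2\|X\|_2$, the first three give, for all $P\in\mathcal A$ and indices in $\{1,3,4\}$,
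$$Q_P(D_i,D_i)\ge m_id_i^2,\qquad|Q_P(D_i,D_k)|\le c_{ik}d_id_k\quad(i<k). \tag{14}$$

**Lemma A.1.** *For any $P_1,P_2,P_3\in\mathcal A$,*
$$Q_{P_1}(S,S)+2Q_{P_2}(D_1,S)+2\langle K_{P_3},E\rangle+2\xi T\ \ge\ -\sum_{i=1}^4\lambda_i^*d_i^2-m_1d_1^2-2c_{14}d_1d_4 .$$

*Proof.* Use (9), (14), the bound $\|E\|\le\|X\|_2d_1d_3$, and $2xy\le x^2+y^2$ to get
$$\begin{aligned}
Q_{P_1}(S,S)&\ge m_3d_3^2+m_4d_4^2-c_{34}(d_3^2+d_4^2),\\
2Q_{P_2}(D_1,S)&\ge-c_{13}(d_1^2+d_3^2)-2c_{14}d_1d_4,\\
2\langle K_{P_3},E\rangle&\ge-g(d_1^2+d_3^2).
\end{aligned}$$
Expanding the square in (2) and writing $\langle R,UV\rangle=\langle RV^T,U\rangle$ gives, in the same way,
$$\begin{aligned}
T&\ge\lambda_{\min}(HH^T)d_1^2+\lambda_{\min}(W^TW)d_2^2-2\big(\|W\|_2\|H\|_2+\|R\|_2\big)d_1d_2\\
&\ge\Lambda_1d_1^2+\Lambda_2d_2^2 .
\end{aligned}$$
Multiply the last bound by $2\xi$, add the other three, and compare with (4). ∎

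***Proof of Theorem 4.3.***

**(i)** When only one block of $\Delta$ is nonzero, $E=0$ and $UV=0$. For the four blocks in turn, (11) becomes
$$Q_A(D_1,D_1)+2\xi\|UH\|^2,\qquad2\xi\|WV\|^2,\qquad Q_A(D_3,D_3),\qquad Q_A(D_4,D_4).$$
By (9), $Q_A(D_i,D_i)$ lies between $\alpha^-\|D_i\|^2$ and $\alpha^+\|D_i\|^2$. Writing the squared norms of the products (13) by means of (12) gives the four assertions.

**(ii)** The right side of (11) equals $Q_A(D_1,D_1)$ plus the left side of Lemma A.1 with $P_1=P_2=P_3=A$. By (14), $Q_A(D_1,D_1)\ge m_1d_1^2$. The penalty contributes $\sum_i\lambda_id_i^2$, and (5) follows. The last assertion follows from $2d_1d_4\le d_1^2+d_4^2$.

**(iii)** A minimizer exists by compactness. Take $Z=Z_\star$ and write any minimizer as $Z+\Delta$. Since $\Delta_j=0$, we have $UV=0$ and $\|\Delta\|=\|\theta'-\theta_\star\|$.

Because $\Theta$ is a product, it contains $(W,H,\beta+B,\Gamma+G)$. The activation $P=A+S$ of this point therefore lies in $\mathcal A$. By (8), $A(Z+\Delta)=P+D_1+E$, and this matrix also lies in $\mathcal A$. Convexity, Taylor's formula and the mean value theorem give, respectively,
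$$\begin{aligned}
L(A(Z+\Delta))&\ge L(P)+\langle K_P,D_1\rangle+\langle K_P,E\rangle,\\
L(P)&=L(A)+\langle K_A,S\rangle+\tfrac12Q_{P_1}(S,S),\\
\langle K_P,D_1\rangle&=\langle K_A,D_1\rangle+Q_{P_2}(D_1,S),
\end{aligned}$$
for some $P_1,P_2$ on the segment $[A,P]\subseteq\mathcal A$. Since $UV=0$, the reconstruction term changes by exactly $2\xi\langle R,UH+WV\rangle+\xi T$. Combining these relations with (10),
$$f(Z+\Delta)-f(Z)\ge\langle\nabla f(Z),\Delta\rangle+\tfrac12\Big[Q_{P_1}(S,S)+2Q_{P_2}(D_1,S)+2\langle K_P,E\rangle+2\xi T\Big].$$

The first term on the right is nonnegative by stationarity. By Lemma A.1, the bracket is at least $-\sum_i\lambda_i^*d_i^2-\eta\|\Delta\|^2$. Here we use $d_1=0$ when $j=1$, and $m_1d_1^2+2c_{14}d_1d_4\le(m_1+c_{14})\|\Delta\|^2$ when $j=2$.

The penalty changes by
$$\sum_{i\ne j}\lambda_i\Big(\langle Z_i,\Delta_i\rangle+\tfrac12d_i^2\Big)\ge-\bar\lambda\|\theta_\star\|\|\Delta\|+\tfrac12\sum_{i\ne j}\lambda_id_i^2 .$$
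Adding the two changes, and using $d_j=0$ and the minimality of $Z+\Delta$, we obtain
$$0\ge F(Z+\Delta)-F(Z)\ge-\bar\lambda\|\theta_\star\|\|\Delta\|+\frac{\mu-\eta}{2}\|\Delta\|^2 .$$
This proves (6). Finally, $\mu\ge\rho$, so $\rho>0$ and $\eta\le\mu/3$ imply $\mu-\eta\ge2\rho/3>0$. This gives (7). ∎
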